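# ONE MORE ROOT PER LAG: MINIMAX EXPONENTS FOR DISTRIBUTION-FREE DYNAMIC BINARY PANELS OF ANY FIXED LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to a logarithmic factor, how fast the coefficients of a binary choice panel with fixed effects and $p\ge1$ lagged outcomes can be estimated from $n$ units when the error density is unknown and not assumed to be smooth. The regressors are bounded and their indices have a bounded joint density. Under support and nondegeneracy conditions, the minimax rate is $n^{-1/(p+3)}$ for every number of regressors and every fixed number $T\ge p+2$ of periods following the initial conditions. In particular, no panel length restores the cube root rate in the model of Honoré and Kyriazidou (2000). The lower bound holds at all lag coefficients outside finitely many hyperplanes and for a dense set of continuous error densities, even if the density is known. For $T\le p+1$, the same construction shows that point identification can fail. The main tool is an inequality that limits how close the probabilities of the $2^T$ outcome paths can come to linear dependence.

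## 1. Introduction

Some parameters are identified only by the behavior of the data near a lower dimensional set of regressor values, and their estimators converge slowly. The best known case is the maximum score estimator (Manski, 1975, 1987), where the set is a hyperplane and the theory of Kim and Pollard (1990) gives the cube root rate.

Seo and Otsu (2013, 2018) carried this theory over to criteria that contain a bandwidth. One of their motives was the dynamic binary choice model
$$
y_t=\mathbb I\{x_t'\beta+\gamma's_t+\alpha\ge\varepsilon_t\},\qquad s_t=(y_{t-1},\dots,y_{t-p})',\qquad t=1,\dots,T. \tag{1}
$$
A statistician observes $n$ independent copies of the initial condition $s_1$, the regressors $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^k$, and the outcomes $y=(y_1,\dots,y_T)$. The errors are independent draws from an unknown distribution function $F$ and are independent of $(s_1,x,\alpha)$. The fixed effect $\alpha$ may depend on $(s_1,x)$ in an unknown way. For $p=1$, Honoré and Kyriazidou (2000) proposed a maximum score estimator that matches $x_2$ with $x_3$ within a bandwidth $b_n$. Seo and Otsu (2018, Section 3.1) found its rate to be $(nb_n^k)^{-1/3}$. Balanced against a matching error of order $b_n$, this is $n^{-1/(k+3)}$.

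That result concerns one estimator, and leaves open what the model permits. One may hope that a longer panel, with its exponentially many outcome paths, brings back the cube root rate of the static model. One may also ask what further lags cost.

Several lines of work bear on these questions. With logistic errors, Honoré and Weidner (2021) obtained moment conditions that permit root-$n$ estimation, building on Bonhomme (2012). With unknown $F$ and one lag, Ouyang and Yang (2024) matched on an index and obtained rates free of $k$, under further restrictions on the regressor process and the errors. Dobronyi, Ouyang and Yang (2023) used a regressor with unbounded support. Honoré and Tamer (2006) and Khan, Ponomareva and Tamer (2023) studied identified sets. On the negative side, Hahn (2001) and Chamberlain (2010) ruled out regular root-$n$ estimation in certain short panels, but did not give a rate exponent. Davezies, D'Haultfœuille and Mugnier (2023) showed that such impossibility results can change when periods are added.

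This article answers both questions for bounded regressors whose indices have a bounded joint density.

- If $T\ge p+2$, then under support and nondegeneracy conditions an estimator with a drifting criterion attains $n^{-1/(p+3)}$, whatever the value of $k$ (Theorem 1).
- For every fixed $T\ge p+2$ and every $\gamma$ outside finitely many hyperplanes, there is a dense set of error densities at which no estimator improves on this rate, locally uniformly, by more than a power of $\log n$. This holds even if $F$ is known, provided that $\alpha$ has a conditional density component bounded below on $[0,1]$ (Theorem 2).
- In the same setting with $T\le p+1$, the identified set contains a ball (Theorem 2).

The exponent has a simple source. There is a moment restriction that is valid when $p+1$ index differences vanish. A tube of width $h$ around this set contains about $nh^{p+1}$ observations, and a parameter shift of size $h$ becomes visible when $nh^{p+3}\approx1$. The difficulty is to show that nothing better exists in a long panel, where many indices can be close at many different scales. Lemma M deals with all these configurations at once.

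The lower bound has two limitations. We do not determine the power of the logarithm. Also, the least favorable densities are only shown to be continuous, so the result does not exclude faster rates when the error density is known to be smooth.

Below, $c$ and $C$ are positive constants that may change from line to line, $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $\mathbb P_n$ is the empirical measure.

## 2. Estimation with a drifting criterion

This section assumes $T\ge p+2$ and uses only the first $p+2$ periods. Since the scale of $F$ is unknown, we take the first slope to be positive and normalize it to one. Write $x_t=(x_{t1},\tilde x_t')'$ and $\beta=(1,b')'$. The parameter $\theta=(b',\gamma')'$ lies in a compact set $\Theta\subset\mathbb R^d$, where $d=k-1+p$.

Let $s_t^0$ be the value that $s_t$ takes when $y_1=\dots=y_{t-1}=0$, and put $u_t(\theta)=x_t'\beta+\gamma's_t^0$. Stack the $p+1$ differences as
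$$
\big(u_t(\theta)-u_2(\theta)\big)_{t=1,3,\dots,p+2}=v+Z\theta .
$$
Here $v$ has entries $x_{t1}-x_{21}$, and $Z$ has rows $((\tilde x_t-\tilde x_2)',(s_t^0-s_2^0)')$. Let $z$ be the first row of $Z$ and $Z_-$ the remaining rows. Let $\iota_j$ be the $j$-th unit vector of $\mathbb R^p$, with $\iota_j=0$ for $j>p$.

**Assumption X.** *The regressors are bounded, and the following hold.*

**(a):** *The support of $(s_1,\tilde x_1-\tilde x_2,\tilde x_3-\tilde x_2,\dots,\tilde x_{p+2}-\tilde x_2)$ contains points $(0,\omega_i,0,\dots,0)$, where $\omega_1,\dots,\omega_{k-1}$ is a basis of $\mathbb R^{k-1}$. For each $j=p,\dots,1$, it also contains a point of the form $(\iota_j,\bar\omega_j,0,\dots,0)$. Let $Z^1,\dots,Z^d$ be the values of $Z$ at these points, in this order.*

**(b):** *The vector $v$ has a bounded conditional density given $Z$. For some $c>0$, this density is at least $c$ whenever $Z$ is within $c$ of some $Z^i$ and $|v+Z\theta|_\infty\le c$ for some $\theta\in\Theta$.*

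Condition (a) is an overlap condition of the kind used by Honoré and Kyriazidou (2000). It allows $\tilde x_t$ to be discrete, but excludes time dummies. Condition (b) asks for one continuous regressor with enough variation.

The next assumption keeps the choice probabilities from degenerating. Fix $\kappa\in(0,1]$ and $\bar\alpha\ge1$. Let $R_0=\bar\alpha+1+\sup(|x_t'\beta|+2\sum_j|\gamma_j|)$, where the supremum is over $t$, $\Theta$ and the support of $x$.

**Assumption F.** *$F$ has a density that is at most $1/\kappa$ everywhere and at least $\kappa$ on $[-R_0,R_0]$. Also, $P\{|\alpha|\le\bar\alpha\mid x,s_1\}\ge\kappa$ almost surely.*

The conditional law of $\alpha$ need not be continuous in $x$. Following Honoré and Kyriazidou (2000), we compare two paths that differ by one transposition. Let
$$
\xi=\mathbb I\{(y_1,\dots,y_{p+2})=(1,0,0,\dots,0)\}-\mathbb I\{(y_1,\dots,y_{p+2})=(0,1,0,\dots,0)\}.
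$$
With $h=n^{-1/(p+3)}$, define
$$
f_{\theta,A}=h^{-(p+1)}\xi\,\mathbb I\{Z\in A\}\,\mathbb I\{|v+Z\theta|_\infty\le h\},\qquad Q_n(\theta)=\sup_A|\mathbb P_nf_{\theta,A}|,
$$
where $A$ ranges over boxes with sides parallel to the axes. The estimator is any random element $\hat\theta$ of $\Theta$ with $Q_n(\hat\theta)\le\inf_\Theta Q_n+h$. Boxes are used as instruments as in Andrews and Shi (2013). For conditioning on indices, see also Chen and Lee (2019).

We begin with the population criterion $Q(\theta)=\sup_A|Pf_{\theta,A}|$. Both assumptions are maintained in the rest of this section.

**Lemma 1.** *For $n$ large enough, $Q(\theta_0)\le Ch$, and $Q(\theta)\ge c|\theta-\theta_0|-Ch$ for all $\theta\in\Theta$.*

*Proof.* Write $u_t=u_t(\theta_0)$, $F_\alpha=F(\cdot+\alpha)$ and $\bar F_\alpha=1-F_\alpha$. Given $(x,s_1,\alpha)$, the two paths have probabilities
$$
F_\alpha(u_1)\bar F_\alpha(u_{p+2})\prod_{j=1}^p\bar F_\alpha(u_{j+1}+\gamma_j)
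\quad\text{and}\quad
\bar F_\alpha(u_1)F_\alpha(u_2)\prod_{j=1}^p\bar F_\alpha(u_{j+2}+\gamma_j).
$$
If $u_3,\dots,u_{p+2}$ are replaced by $u_2$, their difference becomes $\{F_\alpha(u_1)-F_\alpha(u_2)\}\prod_j\bar F_\alpha(u_2+\gamma_j)$. Assumption F therefore gives
$$
\big|E[\xi\mid x,s_1]-a(x,s_1)(u_1-u_2)\big|\le C_1\max_{3\le t\le p+2}|u_t-u_2| \tag{2}
$$
for a function $a$ with $\kappa^{p+2}\le a\le1/\kappa$. The tube $\{|v+Z\theta|_\infty\le h\}$ has probability at most $Ch^{p+1}$, so the first claim follows.

If $s_1=\iota_j$, then $s_t^0=\iota_{j+t-1}$. Hence the first rows $z^1,\dots,z^d$ form a basis, and the rows of $Z^i_-$ lie in the span of $z^1,\dots,z^{i-1}$. For any $\delta\ne0$, the first $i$ with $z^i\delta\neq0$ thus has $Z^i_-\delta=0$. By compactness of the unit sphere,
$$
\max_{i}\big\{\kappa^{p+2}|z^i\delta|-C_1|Z^i_-\delta|_\infty\big\}\ge2c|\delta|\qquad\text{for all }\delta .
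$$
Take $\delta=\theta-\theta_0$ and a maximizing $i$. On the tube, $v+Z\theta_0$ differs from $-Z\delta$ by at most $h$ in each coordinate. If also $Z$ lies in a sufficiently small fixed box $A_i$ centered at $Z^i$, then (2) yields
$$
-\operatorname{sgn}(z^i\delta)\,E[\xi\mid x,s_1]\ge c|\delta|-Ch .
$$
By Assumption X, the part of the tube where $Z\in A_i$ has probability between two positive multiples of $h^{p+1}$. This proves the second claim. □

For $j\in\mathbb Z^d$, let $\Theta_j=\{\theta:|\theta-\theta_0-hj|_\infty\le h\}$ and $W_j=\sup_{\theta\in\Theta_j}\sup_A|(\mathbb P_n-P)f_{\theta,A}|$.

**Lemma 2.** *For each $r\ge2$, $EW_j^r\le Ch^r$ uniformly in $j$ and $n$.*

*Proof.* For a suitably measurable VC subgraph class with envelope $\bar f$,
$$
E\sup_f|\sqrt n(\mathbb P_n-P)f|^r\le C\,E(\mathbb P_n\bar f^2)^{r/2},
$$
where $C$ depends only on $r$ and the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Each $h^{p+1}f_{\theta,A}$ is $\xi$ times the indicator of an intersection of a bounded number of half-spaces in $(v,Z)$, so this bound applies. On $\Theta_j$ an envelope is $\bar f=\mathbb I\{|v+Z(\theta_0+hj)|_\infty\le Ch\}$. The variable $n\mathbb P_n\bar f^2$ is binomial with mean at most $Cnh^{p+1}$, and $nh^{p+1}\ge1$. Hence $EW_j^r\le C(nh^{p+1})^{-r/2}=Ch^r$. □

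We now argue as in Kim and Pollard (1990, Lemma 4.1). If $\hat\theta\in\Theta_j$, then Lemma 1 gives
$$
c|j|h-Ch-W_j\le Q_n(\hat\theta)\le Q_n(\theta_0)+h\le Ch+W_0 .
$$
For large $|j|$, Lemma 2 with $r=d+2$ bounds the probability of this event by $C|j|^{-d-2}$. Summing over $j$ gives $P\{|\hat\theta-\theta_0|>Kh\}\le CK^{-2}$ for all large $K$. We have proved the following.

**Theorem 1.** *Let $T\ge p+2$, and fix a law of $(x,s_1)$ satisfying Assumption X. Then*
$$
E|\hat\theta-\theta_0|\le Cn^{-1/(p+3)}
$$
*uniformly over $\theta_0\in\Theta$ and over all $F$ and conditional laws of $\alpha$ satisfying Assumption F.*

## 3. Linear independence of path probabilities

From here on $T$ is arbitrary. Chamberlain (2010) observed that when the path probabilities are linearly independent as functions of $\alpha$, a small change in the coefficients can be offset by a change in the law of $\alpha$. A lower bound on the rate requires a quantitative form of this independence. In this section we obtain one with the link function allowed to vary. The next section transfers it to the translates of a single $F$.

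**Definition (Generic lag coefficients).** *The vector $\gamma\in\mathbb R^p$ is generic if $\gamma'\nu\neq0$ for every nonzero $\nu\in\mathbb Z^p$ with $|\nu|_\infty\le2p+2$.*

For $p=1$ this means $\gamma\neq0$. Some such condition is needed, because $\gamma=0$ is the static model.

Fix a generic $\gamma$ and an initial condition $s_1$. Introduce variables $q_{t,s}$ for $1\le t\le T$ and $s\in\{0,1\}^p$, and let
$$
\pi_{\tau,e}(y)=\prod_{\tau<t\le e}q_{t,s_t}^{\,y_t}(1-q_{t,s_t})^{1-y_t},\qquad \pi_e=\pi_{0,e},\qquad P_m=\sum_{y\in\{0,1\}^T}m(y)\pi_T(y).
$$
For $w\in\mathbb R^T$ and $g:\mathbb R\to\mathbb R$, let $\pi(w,g)\in\mathbb R^{2^T}$ be the vector of the $\pi_T(y)$ evaluated at $q_{t,s}=g(w_t+\gamma's)$. In model (1), $w_t=x_t'\beta$ and $g=F(\cdot+\alpha)$. Let $\mathcal L_\Lambda$ be the set of functions that are bounded by $\Lambda$ in absolute value and are $\Lambda$-Lipschitz.

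The points $\gamma'\nu$ with $\nu\in\mathbb Z^p$ and $|\nu|_\infty\le p+1$ are distinct. Call this set $\Gamma$, and fix $\eta\in(0,1]$ smaller than half of its minimal spacing. Define
$$
\rho_e(w)=\min\Big\{\eta,\ \min_{t>e}\operatorname{dist}(w_t-w_e,\Gamma)\Big\},\qquad \Delta(w)=\prod_{e=1}^T\rho_e(w),
$$
with $\rho_T=\eta$. Put $\mu=0$ if $T\le p+1$ and $\mu=1/(p+1)$ otherwise.

**Lemma M.** *There is $c>0$, depending only on $(T,p,\gamma)$, such that for all $m\in\mathbb R^{2^T}$ and all $w$ with $\Delta(w)>0$,*
$$
\sup_{g\in\mathcal L_1}|m'\pi(w,g)|\ge c\,|m|\,\Delta(w)^{\mu}.
$$

The idea is as follows. A Lipschitz link can be moved by about $\rho_e$ at the indices of period $e$ without affecting later periods. Differentiating in such a direction costs a factor $\rho_e$ and reveals $p$ outcomes. Doing so in every $p$-th period would give the exponent $1/p$. To reach $1/(p+1)$, the choice of periods has to depend on $m$.

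The proof needs two algebraic lemmas. A *probe at $e$* is an array $(\chi_t,\nu_t)_{t\le T}$ with $\chi_t\in[0,1]$, $\nu_t\in\mathbb Z^p$, $|\nu_t|_\infty\le p+1$, $\chi_e=1$ and $\nu_e=0$. It is *one-sided* if $\chi_t=0$ for $t>e$. Each function $\varphi:\mathbb Z^p\to\mathbb R$ that vanishes outside $\{|\nu|_\infty\le p\}$ gives an *operator of the probe*,
$$
D=\sum_{t,s}H(t,s)\,q_{t,s}\frac{\partial}{\partial q_{t,s}},\qquad H(t,s)=\chi_t\varphi(\nu_t+s). \tag{3}
$$
These operators commute, obey the Leibniz rule, and multiply each monomial by a constant. A *chain from $\tau$ to $e$* is a sequence $\tau+1=e_0<\dots<e_j=e$, with $j\ge0$, whose increments are at most $p$.

**Lemma 3.** *Fix $y_1,\dots,y_\tau$, a chain from $\tau$ to $e$, and a probe at each of $e_1,\dots,e_j$. Let $X_i=\sum_{\tau<t\le e_i}H_i(t,s_t)$, where $H_i$ is formed from the probe at $e_i$ and a function $\varphi_i$. As $I\subset\{1,\dots,j\}$ and the $\varphi_i$ vary, the products $\prod_{i\in I}X_i$ span all functions of $(y_{\tau+1},\dots,y_{e-1})$.*

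*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $r=e-e_{j-1}\le p$. By the induction hypothesis, we may multiply by the indicator of any value of $(y_{\tau+1},\dots,y_{e-r-1})$. At such a value, the terms of $X_j$ with $t\le e-r$ are constant and may be subtracted. It therefore suffices to show that, with all earlier outcomes fixed,
$$
\varphi\mapsto\sum_{e-r<t\le e}\chi_t\varphi(\nu_t+s_t)
$$
maps onto the functions of $(y_{e-r},\dots,y_{e-1})$. Suppose that a function $c(y)$ of these outcomes is orthogonal to the range.

Call two periods in $(e-r,e]$ adjacent if their cubes $\nu_t+\{0,1\}^p$ meet, and let $\mathcal C$ be the connected component of $e$. For $t\in\mathcal C$ we have $|\nu_t|_\infty\le p-1$. The cubes of $\mathcal C$ thus lie in $\{|\nu|_\infty\le p\}$, and they miss the other cubes. Taking $\varphi$ to be the indicator of each of their points gives the Laurent polynomial identity
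$$
\sum_{t\in\mathcal C}\chi_t\,\zeta^{\nu_t}\sum_yc(y)\zeta^{s_t}=0,\qquad \zeta=(\zeta_1,\dots,\zeta_p).
$$
Let $f(\zeta_1,\dots,\zeta_r)=\sum_yc(y)\prod_{i\le r}\zeta_i^{y_{e-i}}$. For $t=e-l$, the inner sum is a monomial times $f(1,\dots,1,\zeta_1,\dots,\zeta_{r-l})$.

Suppose $f\neq0$, and let $f_*$ be the nonzero homogeneous part of lowest degree of $f(1+z_1,\dots,1+z_r)$. Expanding the identity at $\zeta=(1,\dots,1)$ gives
$$
\sum_{l:\,e-l\in\mathcal C}\chi_{e-l}\,f_*(0,\dots,0,z_1,\dots,z_{r-l})=0 .
$$
If $f_*$ is constant, this contradicts $\chi_t\ge0$ and $\chi_e=1$. Otherwise take a monomial $\prod_iz_i^{k_i}$ of $f_*$ that maximizes $\sum_iik_i$. It occurs in the term $l=0$. It occurs in no other term, because shifting lowers this sum. This is again a contradiction. Hence $f=0$ and $c=0$. □

Now fix two probes at every period $e$, the first one-sided and the second arbitrary. Fix also weights $a_e\ge0$, and write $a(S)=\sum_{e\in S}a_e$. Let $D_S$ stand for any product with one operator of the first probe at each $e\in S$. Let $D^*$ stand for the identity or any operator of one of the second probes. Finally, let $L$ be an indeterminate, and write $P(L)$ for the value of a polynomial $P$ when every $q_{t,s}$ equals $L$.

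**Lemma 4.** *Let $m\in\mathbb R^{2^T}$. If $(D^*D_SP_m)(L)=0$ for all $D^*$ and all $D_S$ with $a(S)\le\mu\sum_ea_e$, then $m=0$.*

*Proof. Step 1: budgets.* Put $B_0=0$. For $e\ge1$ define recursively
$$
K_e=\min\{B_\tau+a_{e_1}+\dots+a_{e_{j-1}}\},\qquad A_e=a_e+K_e,\qquad B_e=\max\{B_{e-1},A_e\},
$$
where the minimum is over $0\le\tau<e$ and chains from $\tau$ to $e$. Set $A_e=B_e=0$ for $e\le0$.

For $e\le p+1$, the choice $\tau=0$ with at most one step gives $K_e=0$. For larger $e$, we may take the one-step chain with $\tau=e-p-1$, or extend an optimal chain that ends in $\{e-p,\dots,e-1\}$. In both cases,
$$
K_e\le\min\{A_{e-1},\dots,A_{e-p},B_{e-p-1}\}. \tag{4}
$$
Let $\Phi_e$ be the sum of the $p+1$ numbers in this minimum. Then $\Phi_1=0$, and by (4),
$$
\Phi_{e+1}-\Phi_e=A_e-\min\{A_{e-p},B_{e-p-1}\}\le a_e .
$$
Hence $K_e\le\Phi_e/(p+1)\le\sum_ta_t/(p+1)$. Together with $K_e=0$ for $e\le p+1$, this gives
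$$
K_e\le\mu\sum_ta_t\qquad\text{for all }e\le T. \tag{5}
$$

*Step 2: removing an initial segment.* Allow coefficients in the field $\mathbb K=\mathbb R(L)$, with the operators acting $\mathbb K$-linearly. Consider the following statement.

> $(\mathrm I_\tau)$: Let $P=\sum_{\bar y\in\{0,1\}^\tau}c_{\bar y}\pi_\tau(\bar y)$ with $c_{\bar y}\in\mathbb K$. If $(D_SP)(L)=0$ whenever $S\subset\{1,\dots,\tau\}$ and $a(S)\le B_\tau$, then all $c_{\bar y}$ vanish.

Before proving it, we record a consequence. Let $P=\sum_{\bar y}\pi_\tau(\bar y)R_{\bar y}$, where the polynomials $R_{\bar y}$ involve only the variables of periods after $\tau$. Let $D_1,\dots,D_j$ be any operators of the form (3), and put $D^I=\prod_{i\in I}D_i$. Suppose that $(D_SD^IP)(L)=0$ for all $I$ and all $D_S$ as in $(\mathrm I_\tau)$. Then $(\mathrm I_\tau)$ implies
$$
(D^IR_{\bar y})(L)=0\qquad\text{for all }I\text{ and }\bar y. \tag{6}
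$$
Indeed, $D_S$ does not act on periods after $\tau$, so
$$
(D_SD^IP)(L)=\sum_{I'\subset I}\sum_{\bar y}\big(D_SD^{I\setminus I'}\pi_\tau(\bar y)\big)(L)\,\big(D^{I'}R_{\bar y}\big)(L).
$$
By induction on the size of $I$, only $I'=I$ contributes. Then $(\mathrm I_\tau)$ applies with $c_{\bar y}=(D^IR_{\bar y})(L)$.

*Step 3: proof of $(\mathrm I_e)$.* The case $e=0$ is trivial. Assume $(\mathrm I_\tau)$ for all $\tau<e$. Let $P$ satisfy the hypothesis of $(\mathrm I_e)$, and write
$$
P=\sum_{y\in\{0,1\}^{e-1}}\pi_{e-1}(y)\,(c_y\,q_{e,s_e}+c'_y). \tag{7}
$$
Since $B_e\ge B_{e-1}$, statement $(\mathrm I_{e-1})$ gives $c_yL+c_y'=0$. Thus $P=\sum_yc_y\pi_{e-1}(y)(q_{e,s_e}-L)$.

Fix $s\in\{0,1\}^p$. Apply the operator of the first probe at $e$ with $\varphi$ the indicator of $s$, and then set the variables of period $e$ equal to $L$. The result is $LP^s$, where
$$
P^s=\sum_{y:\,s_e=s}c_y\pi_{e-1}(y).
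$$
Since $B_e\ge a_e+K_e$, we have $(D_SP^s)(L)=0$ whenever $S\subset\{1,\dots,e-1\}$ and $a(S)\le K_e$.

Take $\tau$ and a chain attaining $K_e$. If $j=0$, then $\tau=e-1$, and $(\mathrm I_{e-1})$ shows that the coefficients of $P^s$ vanish. If $j\ge1$, apply (6) to $P^s$ with operators of the first probes at $e_1,\dots,e_{j-1}$. For each $\bar y\in\{0,1\}^\tau$ we get
$$
\sum_{y\text{ extends }\bar y,\ s_e=s}c_y\,\big(D^I\pi_{\tau,e-1}(y)\big)(L)=0,\qquad I\subset\{1,\dots,j-1\}.
$$
The entries of this linear system are polynomials in $L$ of degree at most $e-1-\tau$. Their coefficients of that degree are $\pm\prod_{i\in I}X_i(y)$, with a sign depending only on $y$. As $e_{j-1}\ge e-p$, a path in the sum is determined by $(y_{\tau+1},\dots,y_{e_{j-1}-1})$. By Lemma 3, applied to the chain up to $e_{j-1}$, the matrix of these coefficients has full column rank. So the system has a nonzero maximal minor over $\mathbb K$, and $c_y=0$. Since $s$ was arbitrary, $(\mathrm I_e)$ follows.

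*Step 4: conclusion.* If $m$ is constant, then $P_m$ is that constant, and so $m=0$. Otherwise let $e$ be the last period on which $m$ depends. Then $P_m$ has the form (7) with real coefficients, and some $c_y$ is nonzero.

Take $\tau$ and a chain attaining $K_e$. Use the first probes at $e_1,\dots,e_{j-1}$ and, if $j\ge1$, the second probe at $e_j=e$. By (5) and the hypothesis of the lemma, (6) holds for
$$
R_{\bar y}=\sum_{y\text{ extends }\bar y}\pi_{\tau,e-1}(y)(c_yq_{e,s_e}+c_y').
$$
Because $c_y$ and $c_y'$ are real, the coefficient of $L^{e-\tau}$ in (6) is $\sum_y\pm c_y\prod_{i\in I}X_i(y)$. It vanishes for all $I\subset\{1,\dots,j\}$ and all $\varphi_i$. Lemma 3 gives $c_y=0$ for all $y$, a contradiction. □

*Proof of Lemma M.* For a period $e$, a radius $\rho\in(0,\eta]$ and a function $\varphi$ as in (3) with $|\varphi|\le1$, put
$$
H(u)=\sum_\nu\varphi(\nu)\Big(1-\frac{|u-w_e-\gamma'\nu|}{\rho}\Big)_+ .
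$$
The tents have disjoint supports, so $|H|\le1$ and $H$ is $\rho^{-1}$-Lipschitz. Let $\gamma'\nu_t$ be a point of $\Gamma$ nearest to $w_t-w_e$, and let $\chi_t=(1-|w_t-w_e-\gamma'\nu_t|/\rho)_+$. At most one point of $\Gamma$ lies within $\rho$ of $w_t-w_e$. Therefore
$$
H(w_t+\gamma's)=\chi_t\varphi(\nu_t+s),
$$
and $(\chi_t,\nu_t)$ is a probe at $e$. The radius $\rho_e$ gives a one-sided probe, which we take as the first. The radius $\eta$ gives the second. Put $a_e=\log(1/\rho_e)$.

Given $D^*$ and $D_S$, let $H^*$ and $H_e$ be the corresponding functions, and consider
$$
g=L(1+\epsilon_*\eta H^*)\prod_{e\in S}(1+\epsilon_e\rho_eH_e).
$$
The factor with $H^*$ is omitted if $D^*$ is the identity. This function lies in $\mathcal L_1$ when all the $\epsilon$'s are in $[-1,1]$ and $|L|\le2^{-T-1}/(T+1)$. Also, $m'\pi(w,g)$ is a polynomial of bounded degree in $(L,\epsilon)$. Its coefficients are thus at most $C\sup_{g\in\mathcal L_1}|m'\pi(w,g)|$ in absolute value.

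Up to a factor $\eta$, the coefficient of the product of all the $\epsilon$'s is $(D^*D_SP_m)(L)\prod_{e\in S}\rho_e$. If $a(S)\le\mu\sum_ea_e$, then $\prod_{e\in S}\rho_e\ge\Delta(w)^\mu$. For such $S$, every coefficient of $(D^*D_SP_m)(L)$ is therefore bounded by
$$
C\Delta(w)^{-\mu}\sup_{g\in\mathcal L_1}|m'\pi(w,g)|. \tag{8}
$$

List these coefficients for all such $S$ and all choices of the $\varphi$'s as indicators of single points. By multilinearity and Lemma 4, the linear map from $m$ to this finite list is injective. It remains so for every choice of probes, as long as the first ones are one-sided. There are finitely many possibilities for the $\nu$'s and for the family of sets $S$. For each of them the map is continuous in the $\chi$'s, which range over a compact set. Its smallest singular value is thus bounded below uniformly in $w$, and (8) proves the lemma. □

## 4. Lower bound with any number of periods

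In model (1) all units share the same $F$, and only its translates are available. We next construct an $F$ whose translates do almost as well as the whole class $\mathcal L_1$. Define
$$
\lambda_F(w)=\min_{s_1}\ \min_{|m|=1}\int_0^1|m'\pi(w,F(\cdot+\alpha))|\,d\alpha .
$$
Call a distribution function *regular* if its density is bounded, continuous and everywhere positive.

**Lemma F.** *Let $\gamma$ be generic, let $F_0$ be regular, and let $R,\epsilon>0$. There is a regular $F$ with $\sup|F-F_0|+\sup|F'-F_0'|<\epsilon$ such that the following hold.*

**(i):** *If $T\le p+1$, then $\lambda_F$ is bounded away from zero on $[-R,R]^T$.*

**(ii):** *If $T\ge p+2$, then for some $C=C(T,p)$ and all small $\delta>0$,*
$$
\operatorname{Leb}\{w\in[-R,R]^T:\lambda_F(w)\le\delta\}\le\delta^{p+1}\log^C(1/\delta).
$$

*Proof.* Take a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\psi_{jl}(u)=2^{-j}\psi(2^ju-l)$ and $R'=R+\sum_j|\gamma_j|+2$. With $U_{jl}$ independent and uniform on $[-1,1]$, let
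$$
F=F_0+\epsilon_0\sum_{j\ge1}j^{-2}\sum_{|l|\le R'2^j}U_{jl}\psi_{jl}.
$$
The series and its derivative converge uniformly, and they vanish outside a fixed compact set. For $\epsilon_0$ small, every realization is regular and is as close to $F_0$ as required. Every realization also lies in $\mathcal L_\Lambda$ for a fixed $\Lambda\ge1$. We show that almost every realization works. Below, $i$ is a large integer, and the exponents in bounds of the form $i^C$ depend only on $(T,p)$.

Fix $s_1$ and $w\in[-R,R]^T$ with $\Delta(w)\ge2^{-i}$. The set $V=\{w_t+\gamma's\}$ has $N=T2^p$ points, at mutual distances at least $2^{-i}$. Let $M=2^T$ and
$$
\bar D=\sup_{g_1,\dots,g_M\in\mathcal L_\Lambda}\big|\det[\pi(w,g_1),\dots,\pi(w,g_M)]\big| .
$$
This number is positive by Lemma M.

Let $J=\lceil C_1i\rceil$, with $C_1$ to be chosen, and let $\varrho=1/(8MJN^2)$. Choose $MJ$ shifts in $[0,1/2]$ such that the corresponding translates of $V$ are at distance at least $\varrho$ from one another. They can be chosen one at a time, since each excludes a set of measure at most $2\varrho N^2$. Divide them into $J$ groups of size $M$. Add to all of them a common offset $a\in[0,1/2]$, fixed for the moment.

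First we select $N$ of the random coefficients for each shift $\alpha$. List the points of $V+\alpha$ as $v_1,\dots,v_N$. Let $d_r$ be the smaller of $\varrho$ and the distance from $v_r$ to the earlier points. Choose $j$ with $d_r/4<2^{-j}\le d_r/2$, and let $l$ be an integer nearest to $2^jv_r$. Then $j\le i+2$ and $\psi_{jl}(v_r)>d_r/4$. Moreover, $\psi_{jl}$ vanishes at $v_1,\dots,v_{r-1}$ and on all the other translates of $V$. We select $U_{jl}$. All selected coefficients are distinct. Condition on the unselected ones, and let $F^0$ be $F$ with the selected ones set to zero.

We claim that any $g\in\mathcal L_\Lambda$ can be reproduced on $V$ by $F(\cdot+\alpha)$, if the $N$ coefficients selected for $\alpha$ may range over $[-i^C,i^C]$. Start from the residual $g(\cdot-\alpha)-F^0\in\mathcal L_{2\Lambda}$, and subtract multiples of the selected functions so as to cancel it at $v_1,v_2,\dots$ in turn. If the current residual is in $\mathcal L_{\Lambda'}$ and vanishes at the earlier points, its absolute value at $v_r$ is at most $\Lambda'd_r/\varrho$. The multiple needed is then at most $4\Lambda'/\varrho$, and the new residual is in $\mathcal L_{C\Lambda'/\varrho}$. There are $N$ steps, $1/\varrho=O(i)$ and $j\le i+2$, so the claim follows.

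Next consider, for one group, the determinant with columns $\pi(w,F(\cdot+\alpha))$. It is a polynomial of degree at most $MT$ in the $MN$ coefficients selected for that group, and it involves no other selected coefficient. By the claim, its maximal modulus on $[-i^C,i^C]^{MN}$ is at least $\bar D$. By equivalence of norms on polynomials, its maximal modulus on $[-1,1]^{MN}$ is at least $2i^{-C}\bar D$ for a larger $C$. Its gradient there is bounded by a constant times that maximum. Hence its modulus is at least $i^{-C}\bar D$ with conditional probability at least some $c_1=c_1(T,p)>0$.

The groups are conditionally independent. For $C_1$ large, at least one of them therefore has such a determinant with probability at least $1-8^{-i}$. On this event, Cramer's rule writes every $\pi(w,g)$ with $g\in\mathcal L_1$ as a combination of the columns of that group, with coefficients at most $i^C$ in absolute value. Lemma M then gives
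$$
\sum_{\text{all shifts }\alpha}|m'\pi(w,F(\cdot+\alpha))|\ge i^{-C}2^{-i\mu}\qquad\text{for all }|m|=1. \tag{9}
$$
By Fubini's theorem and Markov's inequality, with probability at least $1-2\cdot8^{-i}$, inequality (9) holds for a set of offsets $a$ of measure at least $1/4$. Integrate over $a$ and take a union bound over $s_1$. For a larger $C$ we obtain
$$
P\{\lambda_F(w)<i^{-C}2^{-i\mu}\}\le4^{-i}\qquad\text{whenever }\Delta(w)\ge2^{-i}. \tag{10}
$$

It remains to integrate over $w\in[-R,R]^T$. The function $\rho_e$ depends only on $w_e,\dots,w_T$. For $0<r<1$ we have $\int\rho_e^{-r}dw_e\le C/(1-r)$, uniformly in the later coordinates. Integrating over $w_1,w_2,\dots$ in turn gives $\int\Delta^{-r}dw\le\{C/(1-r)\}^T$. With $r=1-1/i$, Markov's inequality yields
$$
\operatorname{Leb}\{\Delta<2^{-i}\}\le Ci^T2^{-i}.
$$
By (10), the set where $\Delta\ge2^{-i}$ and $\lambda_F<i^{-C}2^{-i\mu}$ has measure above $2^{-i}$ with probability at most $(2R)^T2^{-i}$. The Borel–Cantelli lemma shows that almost surely, for all large $i$,
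$$
\operatorname{Leb}\{\lambda_F<i^{-C}2^{-i\mu}\}\le i^{T+1}2^{-i}. \tag{11}
$$

For (ii), apply (11) with the largest $i$ such that $i^{-C}2^{-i/(p+1)}>\delta$. For (i), we have $\mu=0$, and $\lambda_F$ is Lipschitz. If it had a zero in the cube, the left side of (11) would be at least $ci^{-CT}$, which is impossible. □

We now return to model (1), with $F$ treated as known. Write $\vartheta=(\beta,\gamma)$, and let $G$ be the conditional law of $\alpha$ given $(x,s_1)$. For a fixed law of $(x,s_1)$, let $P_{\vartheta,G}$ be the law of the data of one unit.

**Assumption D.** *The regressors are bounded, and $w=(x_1'\beta_0,\dots,x_T'\beta_0)$ has a bounded density supported in $[-R,R]^T$. For some $c_0\in(0,1]$, $G(\cdot\mid x,s_1)$ dominates $c_0$ times Lebesgue measure on $[0,1]$.*

This allows discrete regressors and time dummies alongside a continuous regressor. It also allows the true $\alpha$ to be normal and independent of $(x,s_1)$.

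**Theorem 2.** *Let $\gamma_0$ be generic, and let $F$ be given by Lemma F for $\gamma_0$, $R$, and any regular $F_0$ and $\epsilon>0$. Suppose that Assumption D holds.*

**(i):** *If $T\le p+1$, then for every $\vartheta$ in a neighborhood of $\vartheta_0$ there is $G_\vartheta$ with $P_{\vartheta,G_\vartheta}=P_{\vartheta_0,G}$.*

**(ii):** *If $T\ge p+2$, there is $C=C(T,p)$ with the following property. For every sequence with*
$$
|\vartheta_n-\vartheta_0|\le\delta_n:=n^{-1/(p+3)}(\log n)^{-C},
$$
*there are conditional laws $G_n$ such that the total variation distance between $P_{\vartheta_n,G_n}^{\otimes n}$ and $P_{\vartheta_0,G}^{\otimes n}$ tends to zero. Moreover, $G_n-G$ has a density supported in $[0,1]$ and bounded by $1/\log n$ in absolute value.*

*Proof.* Let $\pi_\vartheta(\alpha)$ be the vector of path probabilities given $(x,s_1,\alpha)$. The regressors and $F'$ are bounded, so $|\pi_\vartheta(\alpha)-\pi_{\vartheta_0}(\alpha)|\le C_0\delta$ when $|\vartheta-\vartheta_0|\le\delta$. The vector $r=\int(\pi_{\vartheta_0}-\pi_\vartheta)\,dG$ thus has norm at most $C_0\delta$, and its entries sum to zero.

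Fix $t\in(0,c_0]$. Suppose first that $\lambda_F(w)>2C_0\delta/t$. Then
$$
\min_{|m|=1}\int_0^1|m'\pi_\vartheta(\alpha)|\,d\alpha\ge\lambda_F(w)-C_0\delta>|r|/t .
$$
Consequently the function
$$
m\mapsto\int_0^1\log\cosh(m'\pi_\vartheta(\alpha))\,d\alpha-m'r/t
$$
is strictly convex and coercive. Its unique minimizer $m_*$ is measurable in $(x,s_1)$. Set
$$
dG_\vartheta=dG+t\tanh(m_*'\pi_\vartheta(\alpha))\,\mathbb I\{0\le\alpha\le1\}\,d\alpha .
$$
This measure is nonnegative because $t\le c_0$. The first order condition says that $\int\pi_\vartheta\,dG_\vartheta=\int\pi_{\vartheta_0}\,dG$. Summing the entries shows that $G_\vartheta$ has mass one. The two models therefore give the same conditional law of $y$.

If $\lambda_F(w)\le2C_0\delta/t$, set $G_\vartheta=G$. In case (i), this does not occur when $t=c_0$ and $\delta$ is small, which proves the claim.

In case (ii), the conditional probabilities on this exceptional set differ by at most $C_0\delta$. Under $(\vartheta_0,G)$ they are bounded away from zero. Lemma F and the bounded density of $w$ give
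$$
\chi^2(P_{\vartheta,G_\vartheta},P_{\vartheta_0,G})\le C\delta^2(\delta/t)^{p+1}\log^{C(T,p)}(t/\delta).
$$
Take $\delta=\delta_n$ and $t=1/\log n$. If the exponent in $\delta_n$ is large enough, the right side is $o(1/n)$. The Kullback–Leibler divergence is at most $\chi^2$ and adds over units, so Pinsker's inequality completes the proof. □

The direction of $\vartheta_n-\vartheta_0$ is arbitrary. The bound therefore applies to each coefficient even when all the others are known. In particular, the slopes are hard to estimate because the lags are present, whether or not $\gamma$ has to be estimated.

## 5. Applications

5.1. **Minimax risk.** Let $T\ge p+2$ and use the normalization of Section 2. We impose the following conditions.

**(a):** The law of $(x,s_1)$ satisfies Assumption X, and $(x_{11},\dots,x_{T1})$ has a bounded density given the other regressors.

**(b):** $\Theta$ has nonempty interior, and $\kappa$ is sufficiently small.

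For example, (a) holds if $s_1$ is uniform on $\{0,1\}^p$, the $\tilde x_t$ are uniform on a cube, the $x_{t1}$ are uniform on a long enough interval, and all of these are independent. Let $\mathcal M$ be the set of triples $(\theta,F,G)$ with $\theta\in\Theta$ that satisfy Assumption F.

**Corollary 1.** *Under (a) and (b), for each coordinate $\theta_j$ and all large $n$,*
$$
n^{-1/(p+3)}(\log n)^{-C}\le\inf_{\tilde\theta_j}\ \sup_{\mathcal M}E|\tilde\theta_j-\theta_j|\le Cn^{-1/(p+3)},
$$
*where the infimum is over all estimators based on the $T$ periods.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take an interior $\theta_0$ with generic $\gamma_0$. Let $G$ be uniform on $[0,1]$, and let $F$ come from Lemma F with $F_0$ normal. Move the $j$-th coordinate by $\delta_n$. Both models in Theorem 2 (ii) belong to $\mathcal M$ when $\kappa$ is small. By Le Cam's two-point argument (see Tsybakov, 2009, Chapter 2), the two risks of any estimator sum to at least $\delta_n$ times one minus the total variation distance. Increasing $C$ absorbs the constant factor. □

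5.2. **The model of Honoré and Kyriazidou.** For $p=1$, the exponent in Corollary 1 is $1/4$ for every $k$ and every fixed $T\ge3$. Under (a) and (b), the deterioration with $k$ in the rate found by Seo and Otsu (2018) can thus be avoided by matching indices. The loss relative to the cube root rate cannot be avoided by observing more periods. With two lags the exponent is $1/5$, and four periods after the initial conditions suffice to attain it.

5.3. **Distribution-free moment conditions.** Lemma 4 also shows how much matching an exact moment condition needs. Let $\gamma$ be generic, and suppose that $m\neq0$ satisfies $m'\pi(w,F)=0$ for every regular $F$. We claim that $\rho_e(w)=0$ for at least $p+1$ periods $e$.

The values of regular distribution functions at the distinct points among the $w_t+\gamma's$ fill an open set. Hence $m'\pi(w,g)=0$ for every function $g$. Suppose that at most $p$ of the $\rho_e$ vanish, and put $a_e=\mathbb I\{\rho_e=0\}$. Then $\mu\sum_ea_e<1$, so the sets $S$ in Lemma 4 contain only periods with $\rho_e>0$. Use the probes from the proof of Lemma M, with arbitrary one-sided first probes at the remaining periods. All the derivatives in Lemma 4 vanish, and so $m=0$, a contradiction.

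In a panel of any length, a distribution-free moment condition therefore requires at least $p+1$ independent linear equalities among the indices. The function $\xi$ of Section 2 uses exactly that many.
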